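# STPS-SSP: Exact Posterior Sampling for Stochastic Shortest Path with Minimax-Optimal Regret under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact posterior sampling for stochastic shortest path (SSP) problems with unknown dynamics. Existing posterior-sampling guarantees for SSP need a sure bound on the optimal cost $B_\star$, and they deteriorate as the smallest cost vanishes. The one that reaches the minimax rate also modifies the posterior. We remove all three restrictions. Our algorithm, STPS-SSP, follows a single exact posterior sample and lets that sample decide when it is replaced. For every prior on tabular SSPs that admit a proper policy, its Bayesian regret over $K$ episodes is
$$O\big(\bar B\sqrt{SAK\iota}+\bar B\,S^6A^2\iota^4\big),\qquad \iota=\Theta(\log(2SAK)).$$
Here $S$ and $A$ count states and actions, and $\bar B$ is the prior mean of $B_\star$ with a logarithmic weight on its tail. The bound does not depend on hitting times or on the smallest cost, even logarithmically. It allows zero-cost cycles without perturbing the costs, which is impossible for a learner that ignores the prior. The main step shows that past posterior samples cover the trajectory of the true optimal policy at every time scale.

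## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays for each action until it reaches a goal. When the dynamics are unknown, regret of order $B_\star\sqrt{SAK}$ is unavoidable, where $B_\star$ is the largest optimal cost-to-go [3]. Optimistic algorithms attain this rate up to logarithmic factors [4–6].

Posterior sampling (PS) draws a model from the posterior and acts optimally for it. Jafarnia-Jahromi et al. [2] brought it to SSP with PSRL-SSP. Their Bayesian bound exceeds the lower bound by a factor $\sqrt S$, and they asked whether PS can close this gap. Xu, Wei and Chen [1] responded with OPSRL-SSP, which inflates a Dirichlet posterior, adds an optimistic pseudo-state and keeps the best of several draws.

Three limitations remain. First, the optimal rate has not been established in SSP for sampling from the actual posterior. Second, both results need a sure bound on $B_\star$, as an input in [1] and as a condition on the prior in [2]. Dirichlet priors, which are the ones used in practice, violate that condition. Third, the published SSP bounds we know grow with the optimal hitting time $T_\star$ or the inverse smallest cost $1/c_{\min}$, at least logarithmically. We therefore ask:

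> **Can exact posterior sampling attain the minimax rate in SSP under an arbitrary prior, with no sure bound on the optimal cost and no dependence on the horizon?**

We show that it can, by changing when a sample is replaced. Our contributions are as follows.

- We propose self-timed posterior sampling (STPS-SSP). A sample is kept until the goal is reached, the sample asks to be replaced, or it has used far more cost or time than it should need.
- We prove a Bayesian regret bound with leading term $\bar B\sqrt{SAK\log(2SAK)}$ and no dependence on $T_\star$ or $c_{\min}$ (Theorem 1). The prior may be correlated, may have unbounded $B_\star$, and may allow zero-cost cycles.
- In the setting of [1, 2], the additive term improves to $\tilde O(\bar BS^2A)$ (Theorem 2). We also show that PSRL-SSP itself cannot satisfy Theorem 1 (Proposition 3).

**Table 1.** Regret in tabular SSP, omitting logarithmic factors. The rows for exact PS are Bayesian and the other upper bounds are frequentist. Earlier bounds are shown for positive costs.

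| Algorithm | Approach | Regret | Sure bound on $B_\star$ | Dependence on $T_\star$ or $1/c_{\min}$ |
|---|---|---|---|---|
| EB-SSP [4], SVI-SSP [6] | Optimism | $B_\star\sqrt{SAK}+B_\star S^2A$ | Input | Logarithmic |
| Parameter-free EB-SSP [4] | Optimism | $B_\star\sqrt{SAK}+B_\star^3S^3A$ | Not needed | Logarithmic |
| OPSRL-SSP [1] | Optimistic PS | $B_\star\sqrt{SAK}+B_\star S^2A$ | Input | Logarithmic |
| PSRL-SSP [2] | Exact PS | $B_\star S\sqrt{AK}+S^2A\sqrt{B_\star^3/c_{\min}}$ | Assumed | Polynomial |
| Lower bound [3] | – | $B_\star\sqrt{SAK}$ | – | – |
| **STPS-SSP (Theorem 1)** | Exact PS | $\bar B\sqrt{SAK}+\bar BS^6A^2$ | **Not needed** | **None** |
| **STPS-SSP (Theorem 2)** | Exact PS | $\bar B\sqrt{SAK}+\bar BS^2A$ | Input | Logarithmic |

**Related Work.** The Bayesian analysis of PS in reinforcement learning goes back to Osband et al. [8]. Goo and Hong [9] proved that exact PS has a minimax leading term under arbitrary priors in finite-horizon MDPs. Lemma B.5 adapts their three-term decomposition of the transition error and their variance bound for the value mismatch.

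Guarantees with no horizon dependence at all are known for finite-horizon MDPs with total reward at most one [10, 11]. Zhou et al. [12] obtain $\tilde O(\sqrt{SAK}+S^8A^3)$ in that setting. From this line of work we borrow two ideas: rarely observed transitions can be cut off, and stationary policies are stable under relative perturbations of the kernel. Estimating each transition probability once, after a fixed number of occurrences, is also done in [13]. Our algorithm has no exploration stage. That role is played by a coverage property of PS (Proposition B.4), which is the main new ingredient.

Chen et al. [7] showed that horizon-free regret is impossible in SSP with zero costs and no prior knowledge. They also study SSPs with a terminal action of known cost. Our redraw action is a virtual version of it.

## 2 Preliminaries

### 2.1 Stochastic Shortest Path

There are $S$ states $\mathcal S$, $A$ actions, an initial state $s_{\rm init}$ and a goal $g\notin\mathcal S$. We write $z=(s,a)$ for a state-action pair. The costs $c(z)\in[0,1]$ are known. A kernel $q$ gives a distribution $q(\cdot|z)$ on $\mathcal S\cup\{g\}$ for each pair. We write $qf(z)$ and $\operatorname{Var}_qf(z)$ for the mean and variance of $f$ under $q(\cdot|z)$.

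A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. If $q$ admits one, let $V_q^\star(s)$ be the least expected cost of a proper policy from $s$, with $V_q^\star(g)=0$. Put $B_\star(q)=\max_sV_q^\star(s)$.

One proper policy is optimal at all states, and
$$V_q^\star(s)\le c(s,a)+qV_q^\star(s,a),\tag{1}$$
with equality for the action of that policy. For positive costs this is classical [15]. In general, add $\varepsilon$ to all costs and let $\varepsilon\downarrow0$ along a sequence on which the optimal policy is constant.

### 2.2 Assumptions and Regret Definition

The true kernel $p$ is drawn from a known prior. Write $B_\star=B_\star(p)$.

**Assumption 1.** Almost surely $p$ admits a proper policy, and $0<\mathbb EB_\star<\infty$.

Improper policies may have finite or zero cost. Define
$$\bar B=\mathbb E\Big[B_\star\Big(1+\log^+\frac{B_\star}{\mathbb EB_\star}\Big)\Big].$$
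If $B_\star\le B$ almost surely, then $\bar B\le B$. For any $r>1$, Jensen's inequality gives
$$\bar B\le\mathbb EB_\star\cdot\Big(1+\frac1{r-1}\log\Big(1+\frac{\mathbb EB_\star^r}{(\mathbb EB_\star)^r}\Big)\Big).$$
For example, $\bar B$ is finite for independent symmetric Dirichlet rows with parameter above $1/A$, because $B_\star\le\max_s\min_a1/p(g|s,a)$.

Each of the $K$ episodes starts at $s_{\rm init}$ and ends at $g$. The Bayesian regret is
$$\mathrm{BR}_K=\mathbb E\big[\text{total cost}-KV_p^\star(s_{\rm init})\big].$$
We set it to infinity if some episode fails to end with positive probability.

### 2.3 Posterior Model

The learner works in epochs $\ell=1,2,\dots$, and epoch $\ell$ starts at a state $x_\ell$. Let $\mathcal F_\ell$ be the history before it, including earlier samples. The learner draws $\tilde p_\ell$ from the posterior, so that
$$\text{given }\mathcal F_\ell,\quad p\text{ and }\tilde p_\ell\text{ are independent and identically distributed.}\tag{2}$$
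This also holds when $\ell$ is a stopping time.

## 3 The STPS-SSP Algorithm

### 3.1 Algorithm Design

**Redraw action.** Given a price $b>0$ and a kernel $q$, add to every state a virtual action $\bot$ that costs $b$ and leads to the goal. Let $U_q$ and $\pi_q$ be the optimal value and an optimal proper policy of this augmented SSP, with ties broken in a fixed order. Then (1) holds for $U_q$, and $0\le U_q\le\min\{b,V_q^\star\}$.

In the real environment, $\bot$ costs nothing and starts a new epoch at the current state. If $B_\star(q)<b$, then $\pi_q$ never uses $\bot$ and is an ordinary optimal policy for $q$.

**Self-timed clock.** Let $T_q$ be the larger of $1$ and the maximal expected duration of $\pi_q$ under $q$. A step at $z$ advances the clock of $q$ by
$$\lambda_q(z)=\frac{c(z)}b+\frac1{T_q}.$$

**Algorithm 1 (STPS-SSP).** The inputs are the prior and a parameter $\iota$. For $\ell=1,2,\dots$, until $K$ episodes are complete:

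1. Compute $\beta_\ell=\mathbb E[B_\star|\mathcal F_\ell]$. Let $b_\ell$ be the smallest number in $\{2^i:i\in\mathbb Z\}$ that is at least $2\max_{k\le\ell}\beta_k$.
2. Draw $\tilde p_\ell$ from the posterior. Compute $\pi_{\tilde p_\ell}$ and $\lambda_{\tilde p_\ell}$ at price $b_\ell$, and set the clock to zero.
3. Follow $\pi_{\tilde p_\ell}$ until the goal is reached, the policy selects $\bot$, or the next step would bring the clock above $\iota^2$ (a *timeout*).
4. If the goal was reached, begin the next episode. Otherwise remain at the current state.

If a sure bound $B$ on $B_\star$ is known, step 1 can be replaced by $b_\ell=2B$, and the results below hold with $B$ in place of $\bar B$. The algorithm is then ordinary episodic posterior sampling with a timeout.

### 3.2 Regret Analysis

**Theorem 1 (Regret Bound under Arbitrary Priors).** *There are absolute constants $C_0,C$ with the following property. Under Assumption 1, if $\bar B<\infty$ and $\iota\ge C_0\log(2SAK)$, then STPS-SSP completes all episodes almost surely and*
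$$\mathrm{BR}_K\le C\,\bar B\,\big(\sqrt{SAK\iota}+S^6A^2\iota^4\big).$$

**Remark 1 (Minimax Optimality).** The lower bound $\Omega(B\sqrt{SAK})$ of [3] holds for $B\ge2$, $S\ge2$, $A\ge16$ and $K\ge SA$. It averages over a random instance with $B_\star\le B$, so it is a Bayesian lower bound. The leading term above is therefore optimal up to $\sqrt\iota$. Drawing $B$ at random first shows that linear dependence on $\mathbb EB_\star$ is also necessary for unbounded priors.

**Remark 2 (The Prior Is Needed).** No single learner satisfies Theorem 1 for all priors. The following example is essentially that of [7]. There is one state. The action *pay* costs $1$ and reaches the goal. The action *wait* is free and reaches the goal with probability $\theta$. A learner that completes $K$ episodes when $\theta=0$ waits only finitely often there. For small enough $\theta>0$ it therefore pays $K$ times with probability at least $1/2$, although the optimal cost is zero.

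**Remark 3 (Unmodified Posterior Sampling).** Suppose that almost surely every policy is proper and has expected cost at most $B$ from every state, as in discounted problems. Then drawing one sample per episode, with no redraw action and no clock, satisfies Theorem 1 with $B$ in place of $\bar B$ (Appendix C).

The additive term shrinks if logarithms of $1/c_{\min}$ are allowed.

**Theorem 2 (Bounded Priors and Positive Costs).** *Suppose also that $c_{\min}>0$ and that $B_\star\le B$ almost surely for some $B\ge1$. If $\iota\ge C_0\log(2SAKB/c_{\min})$, then*
$$\mathrm{BR}_K\le C\,\bar B\,\big(\iota\sqrt{SAK}+S^2A\iota^4\big).$$

PSRL-SSP draws a new sample whenever a visit count doubles. This rule is incompatible with Theorem 1.

**Proposition 3 (Count Doubling Fails).** *For every $K$ there is a two-point prior with $S=1$, $A=2$, positive costs and $B_\star\le1$ under which PSRL-SSP has Bayesian regret at least $K/8$.*

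### 3.3 Proof Sketch for Theorem 1

Standard analyses sum reciprocal visit counts along the trajectory, which produces the logarithm of the total time. We instead bound each epoch separately.

**Step 1: Real epochs imitate their samples.** After $O(S^2\iota)$ occurrences, a transition probability is known to relative accuracy $O(1/S)$. Hitting probabilities change only by a constant factor under such errors. A real epoch therefore visits each pair about as often as its sample predicts, or else it observes a rarely seen transition. The second event happens at most $O(S^4A\iota)$ times.

**Step 2: Past samples cover the truth.** By (2), the true optimal policy is unlikely to need a pair more often than a high posterior quantile of that need. This holds at every past epoch, so with high probability it holds at half of them. The comparison uses ranks, so no time scale enters. It shows that after $j$ epochs, one more run increases the counts by relative amounts that sum to about $SA/j$.

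**Step 3: Variance analysis and redraws.** A variance argument bounds the expected error of that epoch by about $b\sqrt{SA\iota/j}$. Each redraw is charged $b$, while a fresh sample has mean value at most $b/2$. The difference pays for the extra epochs. Doob's inequality then bounds the expected largest price by $O(\bar B)$.

## 4 Conclusion

Exact posterior sampling attains the minimax leading term in tabular SSP, up to $\sqrt{\log(2SAK)}$, without a sure bound on the optimal cost and without any horizon dependence. The guarantee is Bayesian and assumes exact posterior computations. We do not expect the additive term $S^6A^2$ to be tight. We also do not know whether $\bar B$ can be replaced by $\mathbb EB_\star$ for this algorithm.

## References

1. Y. Xu, X. Wei, C. Chen. OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.
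2. M. Jafarnia-Jahromi, L. Chen, R. Jain, H. Luo. Online learning for stochastic shortest path model via posterior sampling. arXiv:2106.05335, 2021.
3. A. Rosenberg, A. Cohen, Y. Mansour, H. Kaplan. Near-optimal regret bounds for stochastic shortest path. ICML, 2020.
4. J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. NeurIPS, 2021.
5. A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg. Minimax regret for stochastic shortest path. NeurIPS, 2021.
6. L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. NeurIPS, 2021.
7. L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. ALT, 2023.
8. I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
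9. T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
10. Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
11. Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
12. R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
13. M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
14. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.
15. D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.

# Appendix

## A Notation and Preliminaries

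The letter $C$ denotes absolute constants that do not depend on $C_0$. Put
$$L=\lfloor e^{\iota/100}\rfloor,\qquad\delta=e^{-\iota/10},\qquad n_0=\lceil C_1S^2\iota\rceil,\qquad M_0=S(S+1)An_0,$$
where $C_1$ is a large absolute constant. We choose $C_0$ last, so that $L$ exceeds each of the finitely many polynomials in $S,A,K,\iota$ that appear below. The objects in this appendix are used only in the analysis.

**Blocks.** A new block begins at the first epoch, whenever the price changes, and whenever the current block has had $L$ epochs. Until the final proof of Theorem 1, we fix one block with price $b$ and condition on the history at its start. All counts begin at that time.

**Known transitions.** A transition $(z,y)$ is *known* in epoch $\ell$ if it has occurred at least $n_0$ times before that epoch. Otherwise it is *unknown*. At most $M_0$ epochs contain an unknown transition.

**Three runs of a model.** Fix an epoch $\ell$ and a kernel $q$.

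- The *full run* follows $\pi_q$ under $q$ from $x_\ell$ until the goal or $\bot$.
- The *killed run* also stops before each step at $z$ with probability $1-e^{-\lambda_q(z)/\iota}$. Equivalently, its clock limit is $\iota E$ for an independent standard exponential variable $E$.
- The *truncated run* is the killed run stopped just after its first unknown transition.

Let $\alpha_\ell^q(z)$ be the probability that the truncated run executes $z$. Let $r<1$ be the probability that an execution of $z$ is followed by a later one in that run, with $r=0$ if $\pi_q$ does not use $z$. Put $G_\ell^q(z)=1/(1-r)$. Given at least one execution, their number is geometric with mean $G_\ell^q(z)$.

For $m\in[1,\infty]$, define
$$f_\ell^q(z,m)=\alpha_\ell^q(z)\min\{1,G_\ell^q(z)/m\}.$$
Let $u_\ell^q(z)$ be the probability under $q$ that a step at $z$ makes an unknown transition. Since $r\le1-u_\ell^q(z)$, we have $G_\ell^qu_\ell^q\le1$. So the probability that the killed run makes an unknown transition is
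$$\psi_\ell^q=\sum_z\alpha_\ell^q(z)G_\ell^q(z)u_\ell^q(z)=\sum_zf_\ell^q\big(z,1/u_\ell^q(z)\big).\tag{3}$$
The set of known transitions grows with $\ell$. Along epochs with the same starting state, $f_\ell^q$ is therefore nondecreasing and $\psi_\ell^q$ is nonincreasing.

**Windows.** A union bound over all sample sizes would depend on the horizon, so we let the samples announce the sizes to be used. Once $\tilde p_\ell$ is drawn, put $G=G_\ell^{\tilde p_\ell}(z)$. For each $z$ and each
$$\nu\in\{1,2,4,\dots\}\cap\big([1,L^2]\cup[G/L^2,\,GL^2]\big),$$
open a *window* of length $\nu$. It consists of the next $\nu$ executions of $z$ and may span several epochs.

Let $n_\ell(z)$ be the length of the longest window for $z$ completed before epoch $\ell$, or zero if there is none. Let $\hat p_\ell(\cdot|z)$ be its empirical distribution, with a fixed rule for ties. Both are $\mathcal F_\ell$-measurable.

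**Marks.** Given $M>0$, mark each step at $z$ independently with probability
$$\rho_\ell(z)=\min\{1,M/n_\ell(z)\}.$$
Let $\omega_\ell^\circ(q)$ be the probability that the full run of $q$ has a marked step. Let $\omega_\ell$ be the probability that the real epoch has a marked step, given $(\mathcal F_\ell,p,\tilde p_\ell)$.

## B Detailed Proofs for STPS-SSP

### B.1 Concentration Events

For a known transition $(z,y)$, let $v(z,y)$ be the number of executions of $z$ up to its $n_0$-th occurrence. Let $\mathcal C_\ell$ be the set of kernels $q$ such that
$$\Big|\frac{v(z,y)\,q(y|z)}{n_0}-1\Big|\le\frac1{10S}\quad\text{for every known }(z,y).$$
Let $\mathcal D_\ell$ be the set of kernels $q$ such that, for every $z$ with $n=n_\ell(z)>0$ and every $y$,
$$|(\hat p_\ell-q)U_q(z)|\le\sqrt{\frac{2\iota\operatorname{Var}_qU_q(z)}n}+\frac{b\iota}n,\qquad|(\hat p_\ell-q)(y|z)|\le\sqrt{\frac{2\iota\,q(y|z)}n}+\frac\iota n.\tag{4}$$
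Both sets are determined by $\mathcal F_\ell$.

**Lemma B.1.** *With probability at least $1-\delta$, $p\in\mathcal C_\ell\cap\mathcal D_\ell$ for every epoch of the block.*

*Proof.* Condition on $p$, and extend the outcomes at each pair to an infinite i.i.d. sequence. If $p(y|z)>0$, then $v(z,y)$ is negative binomial. By the Chernoff bound, its condition fails with probability at most $2\exp(-n_0/(CS^2))\le2e^{-\iota}$.

The length of a window is fixed before any of its outcomes is seen. By Bernstein's inequality, each of its $S+2$ conditions in (4) fails with probability at most $2e^{-\iota}$. There are at most $LSA(6\log_2L+2)$ windows, and a union bound finishes the proof. ∎

**Lemma B.2.** *For every $q$, the total clock of the full run exceeds $\iota$ with probability at most $\delta$.*

*Proof.* From any state, the expected remaining clock is at most $2$. Each increment is at most $2$, because $\pi_q$ uses only actions with $c(z)\le b$. Markov's inequality and the strong Markov property give $\mathbb P(\text{clock}>6i)\le2^{-i}$ for every integer $i\ge0$. Finally, $2^{-\lfloor\iota/6\rfloor}\le\delta$. ∎

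### B.2 Coverage Guarantee for STPS-SSP

Let $\mathcal U_\ell$ be the event that the real epoch $\ell$ contains an unknown transition. Let $N_\ell(z)$ count its executions of $z$, stopping the count just after the first unknown transition if there is one.

**Lemma B.3 (Real Epochs Imitate Their Samples).** *Condition on $(\mathcal F_\ell,p,\tilde p_\ell)$, and suppose $p,\tilde p_\ell\in\mathcal C_\ell$. For a pair $z$, write $\alpha=\alpha_\ell^{\tilde p_\ell}(z)$ and $G=G_\ell^{\tilde p_\ell}(z)$. Then*
$$\mathbb E\min\{1,N_\ell(z)/G\}+\mathbb P(\mathcal U_\ell)\ge\alpha/6-e^{-\iota}.$$

*Proof.* All runs in this proof use the policy and the killing probabilities of $\tilde p_\ell$. Flag each execution of $z$ independently with probability $1/G=1-r$. The truncated run under $\tilde p_\ell$ has a flag with probability
$$\alpha\,\frac{1-r}{1-r^2}\ge\frac\alpha2.$$

For $q\in\{p,\tilde p_\ell\}$, form a reduced kernel by conditioning each row on its known transitions. A row with no known transition ends the run. Call the killed run under this kernel the *reduced run*. The truncated run under $q$ is obtained from it by stopping after each step at $z'$ with probability $u_\ell^q(z')$. Hence the reduced run under $\tilde p_\ell$ has a flag with probability at least $\alpha/2$.

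Put $\kappa=(10S+1)/(10S-1)$. Corresponding entries of the two reduced kernels differ by a factor of at most $\kappa^2$. Treat "flagged" and "ended" as absorbing states. Killing makes absorption certain, and $\kappa^{4S}<3$. By Lemma D.1, the reduced run under $p$ has a flag with probability at least $\alpha/6$.

So the truncated run under $p$ has a flag or an unknown transition with probability at least $\alpha/6$. This run is an initial piece of the real epoch unless $\iota E>\iota^2$, which has probability $e^{-\iota}$. Given the real epoch, one of the $N_\ell(z)$ counted executions is flagged with probability at most $\min\{1,N_\ell(z)/G\}$. ∎

**Proposition B.4 (Coverage).** *Take $M=M_0$. Fix a state $x$ and $j\le L$, and let $\ell_j$ be the $j$-th epoch of the block that starts at $x$. Then*
$$\mathbb E\big[\mathbf 1\{\ell_j\text{ exists}\}\,\omega_{\ell_j}^\circ(\tilde p_{\ell_j})\big]\le\frac{C\,SAM}j.$$

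*Proof.* By (2), we may replace the sample by $p$. The claim is trivial for $j\le2$, so let $j\ge3$ and put
$$h=\lfloor(j-1)/2\rfloor\ge j/4,\qquad w=200M/h.$$
We use the subscript $i$ for epoch $\ell_i$, and we set quantities of nonexistent epochs to zero. Let $\mathcal H_i=\sigma(p,\mathcal F_{\ell_i})$.

**Step 1: Posterior quantiles.** Define
$$F_i(z,m)=\mathbb E\big[\mathbf 1\{p\in\mathcal C_i\}f_i^p(z,m)\,\big|\,\mathcal F_{\ell_i}\big].$$
As a function of $m$, this is continuous and nonincreasing, and it tends to zero. Let $m_i(z)$ be the least $m\ge1$ with $F_i(z,m)\le w$, and put
$$Z_i(z)=\mathbf 1\{p\in\mathcal C_i\}\,f_i^p(z,m_i(z)).$$
Since $m_i(z)$ is $\mathcal F_{\ell_i}$-measurable, $\mathbb EZ_i(z)\le w$. When $p\in\mathcal C_i$, monotonicity gives, for all $m$ simultaneously,
$$F_i(z,m)\le w\quad\Longrightarrow\quad f_i^p(z,m)\le Z_i(z).\tag{5}$$

Write $G_i=G_i^{\tilde p_i}(z)$ and define
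$$Y_i(z,m)=\min\{1,N_i(z)/G_i\}\cdot\min\{1,G_i/m\}\le N_i(z)/m.$$
Multiply the inequality of Lemma B.3 by $\min\{1,G_i/m\}$ and average over the sample using (2). For any $\mathcal H_i$-measurable $m$, on the event $p\in\mathcal C_i$ we obtain
$$\mathbb E[Y_i(z,m)|\mathcal H_i]+\mathbb P(\mathcal U_i|\mathcal H_i)\ge F_i(z,m)/6-e^{-\iota}.\tag{6}$$

For each $z$, consider the grid $\{2^kG_{h+1}^p(z):0\le k\le\lceil\iota\rceil\}$, which is $\mathcal H_{h+1}$-measurable. Recall that $\sum_i\mathbf 1_{\mathcal U_i}\le M$. By Lemmas B.1 and D.2, outside an event of probability $2\delta$ we have $p\in\mathcal C_i$ for all $i$, and
$$\sum_{i\le2h}\mathbb P(\mathcal U_i|\mathcal H_i)\le4M,\qquad\sum_{i=h+1}^{2h}\mathbb E[Y_i(z,m)|\mathcal H_i]\le2\sum_{i=h+1}^{2h}Y_i(z,m)+2\iota\tag{7}$$
for every $z$ and every grid point $m$. From now on assume these statements, and assume that $\ell_j$ exists.

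**Step 2: The first $h$ epochs make the needed transitions known.** Each execution counted by $N_i(z)$ is the first unknown transition of its epoch with conditional probability $u_i^p(z)$. Hence
$$u_i^p(z)\,\mathbb E[N_i(z)|\mathcal H_i]\le\mathbb P(\mathcal U_i|\mathcal H_i).$$
Taking $m=1/u_i^p(z)$ in (6) gives
$$\max_zF_i\big(z,1/u_i^p(z)\big)\le12\,\mathbb P(\mathcal U_i|\mathcal H_i)+6e^{-\iota}.$$
By (7), these maxima sum to at most $54M$ over $i\le h$. So at least $h/2$ of them are at most $w$. For each such $i$, equations (3) and (5) give $\psi_{h+1}^p\le\psi_i^p\le\sum_zZ_i(z)$. Therefore
$$\psi_{h+1}^p\le\frac2h\sum_{i\le h}\sum_zZ_i(z).\tag{8}$$

**Step 3: The next $h$ epochs fill a long window.** We claim that
$$\sum_{i=h+1}^{2h}Y_i(z,m)\ge2M+1\quad\Longrightarrow\quad n_j(z)\ge Mm.\tag{9}$$
Let $i$ be the first index in this range with $Y_i(z,m)\ge1/L$. Then $N_i(z)\ge G_i/L$ and $G_i\ge m/L$. The earlier terms sum to at most $1$. So between the starts of $\ell_i$ and $\ell_j$, the pair $z$ is executed at least
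$$\nu_0=\max\{2Mm,\,G_i/L\}\in[G_i/L,\,2MLG_i]$$
times. The largest power of two not exceeding $\nu_0$ is at least $Mm$ and lies in $[G_i/L^2,G_iL^2]$. A window of this length was opened in $\ell_i$ and has been completed. This proves (9).

Suppose that some grid point satisfies $n_j(z)<Mm$, and let $m$ be the smallest one. Equations (6), (7) and (9) give
$$\sum_{i=h+1}^{2h}F_i(z,m)\le6\big(2(2M+1)+2\iota+4M+1\big)\le78M.$$
At least $h/2$ of these terms are at most $w$. For each of them, (5) gives $f_{h+1}^p(z,m)\le f_i^p(z,m)\le Z_i(z)$.

We also have $f_{h+1}^p(z,1/\rho_j(z))\le2f_{h+1}^p(z,m)$. Indeed, if $m$ is the first grid point, then $f_{h+1}^p(z,\cdot)$ attains its maximum at $m$. Otherwise $1/\rho_j(z)\ge n_j(z)/M\ge m/2$.

If no grid point satisfies $n_j(z)<Mm$, then $f_{h+1}^p(z,1/\rho_j(z))\le2^{-\iota}$. In every case,
$$f_{h+1}^p\big(z,1/\rho_j(z)\big)\le2^{-\iota}+\frac4h\sum_{i=h+1}^{2h}Z_i(z).\tag{10}$$

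**Step 4: Conclusion.** A full run with total clock at most $\iota$ survives killing with probability at least $1/e$. If the killed run has a marked step, then either it makes a transition that is unknown in $\ell_{h+1}$, or its truncated version has a marked step. By Lemma B.2,
$$\omega_j^\circ(p)\le\delta+e\Big(\psi_{h+1}^p+\sum_zf_{h+1}^p\big(z,1/\rho_j(z)\big)\Big).$$
Insert (8) and (10), take expectations, and add the probability of the excluded event. The result is at most
$$3\delta+eSA\,2^{-\iota}+8eSAw\le CSAM/j.\qquad∎$$

### B.3 Derivation of the Regret Bound

Let $\mathrm{cost}_\ell$ be the cost of epoch $\ell$, and let $I_\ell$ indicate that it ends away from the goal. Define
$$D_\ell=\mathrm{cost}_\ell+bI_\ell-U_{\tilde p_\ell}(x_\ell).$$
The clock limit ensures $\mathrm{cost}_\ell+bI_\ell\le b(\iota^2+1)$.

**Lemma B.5 (Error of One Epoch).** *Let $M\ge C_2S\iota$ for a large absolute constant $C_2$. Condition on $(\mathcal F_\ell,p,\tilde p_\ell)$, and suppose $p,\tilde p_\ell\in\mathcal D_\ell$. Then $\omega_\ell\le4\omega_\ell^\circ(\tilde p_\ell)$, and*
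$$\mathbb ED_\ell\le Cb\sqrt{\frac{\iota\omega_\ell}M}+Cb\iota^2(\omega_\ell+\delta)+\frac14\big(U_{\tilde p_\ell}-U_p\big)(x_\ell).\tag{11}$$

*Proof.* Drop the index $\ell$, and write $\tilde U=U_{\tilde p}$, $U=U_p$ and $W=\tilde U-U$. Stop the real epoch just before its first marked step, if there is one. Let $y$ be the final state of this stopped epoch. For a function $\phi$ of pairs, let $\Sigma[\phi]$ be its expected sum over the executed steps. The number of steps is at most $\iota^2T_{\tilde p}$, so these sums are finite. Every executed step has $\rho=M/n<1$, and hence
$$\Sigma[1/n]\le\omega/M.\tag{12}$$

**Step 1: Local comparisons.** The second condition in (4) implies
$$\big|\sqrt{q(y'|z)}-\sqrt{p(y'|z)}\big|\le5\sqrt{\iota/n}\qquad\text{for }q\in\{\hat p,\tilde p\}\text{ and all }y'.$$
Let $|f|\le a$. Centering $f$ at $pf$ and applying Cauchy–Schwarz gives, for the same $q$,
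$$|(q-p)f|\le C\sqrt{\frac{S\iota\operatorname{Var}_pf}n}+\frac{CSa\iota}n,\qquad\operatorname{Var}_{\tilde p}f\le2\operatorname{Var}_pf+\frac{CSa^2\iota}n.\tag{13}$$

**Step 2: Change of dynamics.** Let $\mathcal A$ be an event determined by the stopped epoch. For each past, let $\chi$ be the probability of $\mathcal A$ when the remaining transitions follow $\tilde p$. Put $\varphi(t)=2t-t^2$.

Marking has the same law under both dynamics, so by concavity it does not increase the expectation of $\varphi(\chi)$. At a transition, regard $\chi$ as a function of the next state. Its value just before the transition is $\tilde p\chi$. By (13) and the AM–GM inequality,
$$p\,\varphi(\chi)=\varphi(p\chi)-\operatorname{Var}_p\chi\le\varphi(\tilde p\chi)+2|(p-\tilde p)\chi|-\operatorname{Var}_p\chi\le\varphi(\tilde p\chi)+\frac{CS\iota}n.$$
Sum over the steps and use (12). For large $C_2$ this yields
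$$\mathbb P_p(\mathcal A)\le2\,\mathbb P_{\tilde p}(\mathcal A)+\omega/2.$$
Applied to the event of ending at a mark, it gives $\omega\le4\omega^\circ(\tilde p)$. Applied to a timeout, with Lemma B.2, it shows that the stopped epoch ends at a mark or a timeout with probability
$$\omega'\le\tfrac32\omega+2\delta.$$

**Step 3: Bellman residuals.** For a pair $z=(s,a)$ used by the sample's policy, put
$$\xi(z)=(p-\tilde p)\tilde U(z),\qquad\Delta(z)=c(z)+pU(z)-U(s)\ge0,\qquad\Xi=\Sigma[|\xi|].$$
Then $\tilde U(s)-p\tilde U=c-\xi$ and $W(s)-pW=\Delta-\xi$. Telescoping gives
$$\Sigma[c]+\mathbb E\tilde U(y)=\tilde U(x)+\Sigma[\xi],\qquad\Sigma[\Delta]+\mathbb EW(y)=W(x)+\Sigma[\xi].\tag{14}$$
If the stopped epoch ends at the goal or with $\bot$, then it is the whole epoch, $\tilde U(y)=bI$ and $W(y)\ge0$. Consequently,
$$\mathbb ED\le\Xi+b(\iota^2+1)\omega',\qquad\mathbb E|W(y)|\le\mathbb EW(y)+2b\omega'.\tag{15}$$

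**Step 4: Total variances.** For $|f|\le b$, telescoping $f^2$ gives
$$\Sigma[\operatorname{Var}_pf]=\mathbb Ef(y)^2-f(x)^2+\Sigma\big[f(s)^2-(pf)^2\big]\le b\,\mathbb E|f(y)|+2b\,\Sigma\big[|f(s)-pf|\big].$$
Using (14) and (15), we obtain
$$\Sigma[\operatorname{Var}_p\tilde U]\le3b^2+4b\,\Xi,\qquad\Sigma[\operatorname{Var}_pW]\le2bR,\qquad R:=W(x)+2\Xi+2b\omega'.\tag{16}$$
In particular, $R\ge0$.

**Step 5: Self-bounding.** As in [9], decompose
$$\xi=(\hat p-\tilde p)\tilde U+(p-\hat p)U+(p-\hat p)W.$$
Use (4), (13) and $\operatorname{Var}_pU\le2\operatorname{Var}_p\tilde U+2\operatorname{Var}_pW$ to get
$$|\xi|\le C\sqrt{\frac{\iota\operatorname{Var}_p\tilde U}n}+C\sqrt{\frac{S\iota\operatorname{Var}_pW}n}+\frac{CSb\iota}n.$$
By Cauchy–Schwarz, (12), (16) and $S\iota\le M$,
$$\Xi\le Cb\sqrt{\iota\omega/M}+C\sqrt{b\omega\Xi}+C\sqrt{b\omega R}+Cb\omega.$$
The two middle terms sum to at most $\Xi/4+R/8+Cb\omega$. Substituting the definition of $R$ and rearranging gives
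$$\Xi\le Cb\sqrt{\iota\omega/M}+Cb(\omega+\delta)+W(x)/4.$$
Together with (15), this proves (11). ∎

The event $\{p,\tilde p_\ell\in\mathcal D_\ell\}$ is symmetric in the two kernels. By (2), the last term of (11) has expectation zero on it. By (2) and Lemma B.1, the probability that a given epoch exists and this event fails is at most $2\delta$.

Call an epoch *opening* if it is the first of its episode, and a *restart* otherwise. Let $O\le K$ and $Q$ be their respective numbers in the block.

**Lemma B.6 (Cost of One Block).** *With $\Gamma=C(\sqrt{SAK\iota}+S^6A^2\iota^4)$,*
$$\mathbb E[\text{cost of the block}]+\frac b4\,\mathbb EQ\le\mathbb E\big[O\,V_p^\star(s_{\rm init})\big]+b\Gamma.\tag{17}$$

*Proof.* The cost of the block equals $\sum_\ell\big(D_\ell+U_{\tilde p_\ell}(x_\ell)-bI_\ell\big)$. By (2), the terms $U_{\tilde p_\ell}(x_\ell)$ of the opening epochs contribute at most $\mathbb E[OV_p^\star(s_{\rm init})]$ in expectation. For a restart, this term has conditional mean at most $\beta_\ell\le b/2$. Also $\sum_\ell I_\ell\ge Q-1$. Thus
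$$\mathbb E[\text{cost of the block}]\le\mathbb E\big[OV_p^\star(s_{\rm init})\big]+\mathbb E\sum_\ell D_\ell+b-\frac b2\,\mathbb EQ.\tag{18}$$

Take $M=M_0$, which is at least $C_2S\iota$ when $C_1$ is large. Consider the $j$-th epoch that starts at $x$, and let $a_{x,j}$ be the probability that it exists. By Lemma B.5, Proposition B.4 and Cauchy–Schwarz, it contributes to $\mathbb E\sum_\ell D_\ell$ at most
$$Cb\sqrt{\frac{a_{x,j}\,SA\iota}j}+\frac{Cb\iota^2SAM_0}j.$$
The second terms sum to at most $CbS^6A^2\iota^4$ over all $x$ and $j\le L$. The first terms with $x=s_{\rm init}$ and $j\le K$ sum to at most $Cb\sqrt{SAK\iota}$.

Every other first term is at most $ba_{x,j}/4+CbSA\iota/j$. The number of existing epochs with such indices is at most $Q$. Therefore
$$\mathbb E\sum_\ell D_\ell\le b(\Gamma-1)+\frac b4\,\mathbb EQ.\tag{19}$$
Substituting (19) into (18) proves (17). ∎

**Proof of Theorem 1.** Given the history at the start of a block, $\mathbb E[OV_p^\star(s_{\rm init})]\le Kb/2$. So (17) gives $\mathbb EQ\le2K+4\Gamma$. The block thus reaches $L$ epochs with conditional probability at most $(3K+4\Gamma)/L\le1/2$.

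A further block at the same price can start only in that event. Given that a price is used, the expected number of blocks at that price is therefore at most $2$. The prices are powers of two, and $b_\ell<4\max_{k\le\ell}\beta_k$. With Lemma D.3,
$$\mathbb E\sum_{\text{blocks}}b\le4\,\mathbb E\sup_\ell b_\ell\le16\,\mathbb E\sup_\ell\beta_\ell\le32\bar B.$$

Every price is at least $b_1>0$, so there are almost surely finitely many blocks. Each has at most $L$ epochs of finite length. Hence all $K$ episodes end.

Finally, sum (17) over the blocks. Its terms are nonnegative, and the numbers of opening epochs add up to $K$. This gives $\mathrm{BR}_K\le32\bar B\,\Gamma$. ∎

## C Proofs of the Remaining Results

**Proof of Theorem 2.** Here $b\le4B$, so an epoch has at most $4B\iota^2/c_{\min}\le L$ steps, and a block has at most $L^2$. Let $t_\ell(z)$ count the executions of $z$ in the block before epoch $\ell$. The windows opened in the block's first epoch ensure $n_\ell(z)\ge t_\ell(z)/2$.

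Apply Lemma B.5 with $M=C_2S\iota$. Given the trajectory, if $t_\ell(z)>0$, the probability that epoch $\ell$ has a mark at $z$ is at most
$$\min\Big\{1,\;2M\,\frac{t_{\ell+1}(z)-t_\ell(z)}{t_\ell(z)}\Big\}\le4M\log\frac{t_{\ell+1}(z)}{t_\ell(z)}.$$
The first epoch that executes $z$ contributes at most $1$. Hence $\mathbb E\sum_\ell\omega_\ell\le CSAM\iota$. Summing (11) and applying Cauchy–Schwarz gives
$$\mathbb E\sum_\ell D_\ell\le Cb\iota\sqrt{SA(K+\mathbb EQ)}+CbS^2A\iota^4.$$
By AM–GM, (19) holds with $\Gamma=C(\iota\sqrt{SAK}+S^2A\iota^4)$. The rest of the proof of Theorem 1 applies unchanged. ∎

**Proof of Remark 3.** Take $b=2B$, so that $\bot$ is never selected. There is one block, consisting of $K$ opening epochs. Keep the definitions of Appendix A. The truncated run is now always an initial piece of the real epoch, so Lemma B.3 and Proposition B.4 still hold.

Appendix B.3 used the clock limit for two purposes. It justified telescoping, which remains valid because the sample's policy has finite expected duration under $p$. It also bounded the cost after a mark, or when a confidence set fails. That cost now has conditional mean at most $B$. So (17) holds with $Q=0$. ∎

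**Proof of Proposition 3.** Let $\theta_0=2^{-8K}/3$. Use the example of Remark 2, but let *wait* cost $\theta_0/2$, and let $\theta$ be uniform on $\{0,\theta_0\}$. The optimal action is *pay* when $\theta=0$. When $\theta=\theta_0$ it is *wait*, with value $1/2$.

Suppose $\theta=0$. The posterior probability of this value stays at least $1/2$. So each epoch chooses *pay*, and completes an episode, with conditional probability at least $1/2$. By Markov's inequality, there are at most $8K$ epochs with probability at least $3/4$. An epoch of PSRL-SSP raises a count from $n$ to at most $2n+1$. On this event, the learner therefore waits at most $2^{8K}$ times and pays $K$ times.

When $\theta=\theta_0$, the same histories have probability at least $\frac34(1-\theta_0)^{2^{8K}}\ge\frac12$. Expected regret is the expected sum of the nonnegative Bellman gaps of the chosen actions, and *pay* has gap $1/2$ in this model. The Bayesian regret is thus at least $\frac12\cdot\frac12\cdot\frac K2=K/8$. ∎

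## D Auxiliary Technical Lemmas

**Lemma D.1 (Relative Perturbation of Absorption Probabilities).** *Consider two Markov chains with the same $S$ transient states and the same absorbing states, both absorbed almost surely. If corresponding transition probabilities differ by a factor of at most $\gamma$, then corresponding absorption probabilities differ by a factor of at most $\gamma^{2S}$.*

*Proof.* A forest selects one outgoing edge from each transient state without creating a cycle. Its weight is the product of those $S$ transition probabilities. By [14, Chapter 6, Section 3], the probability of absorption at $y$ from $x$ is the total weight of the forests that lead from $x$ to $y$, divided by the total weight of all forests. Each total changes by a factor of at most $\gamma^S$. ∎

**Lemma D.2 (Lower Tail for Adapted Sums).** *Let $X_1,\dots,X_h\in[0,1]$, with $X_i$ measurable with respect to $\mathcal H_{i+1}$ for a filtration $(\mathcal H_i)$. With probability at least $1-e^{-\iota}$,*
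$$\sum_i\mathbb E[X_i|\mathcal H_i]\le2\sum_iX_i+2\iota.$$

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, the variable $\exp\sum_i\big(\mathbb E[X_i|\mathcal H_i]/2-X_i\big)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma D.3 (Maximum of the Posterior Mean).** $\mathbb E\sup_\ell\beta_\ell\le2\bar B$.

*Proof.* For $X\ge0$, Doob's $L\log L$ inequality states that
$$\mathbb E\sup_\ell\mathbb E[X|\mathcal F_\ell]\le\frac e{e-1}\big(1+\mathbb E[X\log^+X]\big).$$
Apply it to $X=B_\star/\mathbb EB_\star$. ∎
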